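# Constrained finite-time MPC for linear systems: near-optimal cost and sharp settling-time bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-horizon model predictive control (MPC) of Zhu, Yuan, Zheng and Zuo reaches the origin in finite time, but their theorem bounds neither the settling time nor the transient cost. This paper bounds both for null-controllable linear plants whose constraints are closed, convex and contain the origin in their interior. A convex finite-time MPC is designed whose quadratic cost is within $\epsilon$ of the constrained optimum on the whole feasible region. Suppose that the constraints are bounded, or that the inputs are bounded and the plant has no eigenvalue on the unit circle. Then the settling time exceeds the minimum time $T^*$ only by terms logarithmic in $T^*$, in the initial state and in $1/\epsilon$. None of these terms can be removed. The original MPC is proved to be asymptotically time-optimal on bounded sets for controllable single-input plants with input saturation only and no eigenvalue on the unit circle. Under a convex state constraint it can be slower by a constant factor.

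## I. Introduction

A discrete-time plant is stabilized in finite time if its state becomes exactly zero after finitely many steps. Without constraints, a deadbeat gain achieves this for a controllable plant of order $n$ in $n$ steps. With constraints, MPC achieves it through a terminal equality [3], a one-step region [4], or a terminal cost at step $n$ [2].

Zhu, Yuan, Zheng and Zuo [1] enlarged the feasible region by summing quadratic stage costs from step $n$ to infinity. We call their scheme the *delayed-cost MPC*. Their main theorem states that, for a controllable single-input plant, initial feasibility implies recursive feasibility and a finite settling time. It gives no estimate of that time, and they observe that transient performance may suffer.

Time and cost can each be optimized separately. Minimum-time controllers [5], [6] disregard the quadratic cost. The constrained linear quadratic regulator (LQR) [7]–[10] minimizes it, but in general converges only asymptotically. The classical estimate of the time it needs to reach a neighborhood of the origin is proportional to its optimal cost [7], [8]. Under bounded constraints, this gives a constant multiple of the minimum time $T^*$. The multiple matters near the boundary of the feasible region, where $T^*$ can be arbitrarily large.

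This paper shows that both objectives can nearly be attained together. Its *contributions* are as follows.

- A finite-time MPC without switching or terminal equality is proposed for null-controllable linear plants with any number of inputs. Its cost is within $\epsilon$ of the optimum. Up to an additive constant, it settles as early as any control with that accuracy.
- Under a boundedness assumption, its settling time is at most $T^*+O(\ln(2+T^*+|x|)+\ln(2+1/\epsilon))$. A finite horizon of this length implements it exactly. Each logarithm is necessary for every $\epsilon$-optimal controller.
- The delayed-cost MPC itself settles in $(1+o(1))T^*$ steps on bounded sets, for all positive definite weights, if input saturation is the only constraint and the plant has no eigenvalue on the unit circle. Under a compact convex state constraint this can fail, and the proposed MPC is then faster by a constant factor.

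## II. Problem Formulation

### A. Notation

Consider the plant
$$x(k+1)=Ax(k)+Bu(k),\qquad z(k)=(x(k),u(k))\in\mathcal Z\subset\mathbb R^n\times\mathbb R^m .$$
Separate state and control constraints correspond to $\mathcal Z=\mathcal X\times\mathcal U$.

Fix positive definite $Q$ and $R$, and write $|x|^2=x^TQx$ and $|z|^2=x^TQx+u^TRu$. For a sequence $\mathbf z=(z_i)_{i\ge0}$ with $z_i=(x_i,u_i)$, put
$$\|\mathbf z\|_{\ge j}^2=\sum_{i\ge j}|z_i|^2,\qquad \|\mathbf z\|=\|\mathbf z\|_{\ge0},\qquad \tau(\mathbf z)=\inf\{j\ge0:\|\mathbf z\|_{\ge j}=0\}.$$
Thus $\|\mathbf z\|^2$ is the quadratic cost and $\tau(\mathbf z)$ is the settling time. The associated inner products are written $\langle\cdot,\cdot\rangle$, and $\ln_+=\max\{0,\ln\}$.

The set of square-summable trajectories from $x$ that satisfy the constraints is $\mathcal F(x)$. The feasible region is $\mathcal C=\{x:\mathcal F(x)\neq\emptyset\}$.

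The letter $C$ denotes constants that may change from line to line. They never depend on the initial state or on $\epsilon$.

**Assumption 1.** The set $\mathcal Z$ is closed, convex, and contains $\{|z|\le r\}$ for some $r>0$. The pair $(A,B)$ is null controllable, that is, $(A-BK)^n=0$ for some $K$.

Let $D(x)=(D_i(x))_{i\ge 0}$ be the trajectory from $x$ under $u=-Kx$. Choose $\gamma\ge1$ with $\|D(x)\|\le\gamma|x|$. Then $D(x)\in\mathcal F(x)$ whenever $|x|\le r/\gamma$. Hence $\mathcal C$ consists exactly of the states that can be steered to the origin in finite time. On $\mathcal C$, define
$$T^*(x)=\min_{\mathbf z\in\mathcal F(x)}\tau(\mathbf z),\qquad V(x)=\min_{\mathbf z\in\mathcal F(x)}\|\mathbf z\|^2 .$$

Since $\mathcal F(x)$ is closed and convex in $\ell^2$, the second minimum is attained at a unique $\mathbf z^\circ$, and
$$\|\mathbf z-\mathbf z^\circ\|^2\le\|\mathbf z\|^2-V(x),\qquad \mathbf z\in\mathcal F(x).\tag{1}$$
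A trajectory $\mathbf z\in\mathcal F(x)$ is *$\epsilon$-optimal* if $\|\mathbf z\|^2\le V(x)+\epsilon$. Comparison with $D(x)$ gives
$$\gamma^2|x|^2\ge\min\{r^2,V(x)\}.\tag{2}$$

### B. Existing result on finite-time MPC

Let $m=1$ and let $(A,B)$ be controllable. At state $x$, the delayed-cost MPC solves
$$W(x)=\min_{\mathbf z\in\mathcal F(x)}\|\mathbf z\|_{\ge n}^2\tag{3}$$
and applies the first input. The matrix $S=[A^{n-1}B,\dots,B]$ is invertible, so $x$ and $x_n$ determine the first $n$ inputs. Hence (3) has a unique minimizer, which we call the *plan* at $x$.

Theorem 1 of [1] states that (3) is recursively feasible and that the closed-loop settling time $T_{\rm d}(x)$ is finite. Its proof uses that the origin is interior to the constraints, as in Assumption 1.

**Remark 1.** A remark in [1] suggests the bound $N+n$ for the implementation with horizon $N$. This bound does not hold in general. Take $x(k+1)=x(k)+u(k)$ with $|u|\le1$, terminal gain $\kappa\in(0,1)$ and terminal set $[-1/\kappa,1/\kappa]$. The state $1/\kappa$ is feasible for every $N$, but it needs at least $1/\kappa$ steps.

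### C. Problem statement

The *objective* is a finite-time MPC on all of $\mathcal C$ whose cost is close to $V(x)$ and whose settling time is close to $T^*(x)$. The comparison with $T^*$ uses a further assumption.

**Assumption 2.** There is $\rho\ge r$ such that $|z_i-z_i'|\le\rho$ for all $x\in\mathcal C$, all $\mathbf z,\mathbf z'\in\mathcal F(x)$ and all $i$.

Assumption 2 holds if $\mathcal Z$ is bounded. It also holds if the inputs are bounded and $A$ has no eigenvalue on the unit circle. To see this, write $A=\mathrm{diag}(A_s,A_u)$ with $A_s$ and $A_u^{-1}$ Schur stable. The difference $(\xi_i,d_i)$ of two elements of $\mathcal F(x)$ satisfies
$$\xi_i^s=\sum_{j<i}A_s^{i-1-j}B_sd_j,\qquad \xi_i^u=-\sum_{j\ge i}A_u^{i-1-j}B_ud_j,\tag{4}$$
and both sums are uniformly bounded.

## III. Main results

### A. Near-optimal finite-time MPC with infinite control horizon

The *key setting* is to reduce the stage cost only near the origin, in the same way at every prediction step.

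Put $e(z)=c_0(u+Kx)^T(u+Kx)$, with $c_0>0$ so small that $e(z)\le|z|^2$. Every trajectory satisfies
$$x_{i+n}=\sum_{j=0}^{n-1}(A-BK)^{n-1-j}B(u_{i+j}+Kx_{i+j}).$$
Hence there is $\beta>0$ with
$$|x_{i+n}|^2\le\beta\sum_{j=i}^{i+n-1}e(z_j).\tag{5}$$
Set
$$L=n(\lceil4\beta\gamma^4\rceil+1),\qquad 0<\epsilon\le\frac{Lr^2}{4\gamma^2},\qquad \delta=\sqrt{\epsilon/L}.\tag{6}$$
The integer $L$ depends on neither the constraints nor $\epsilon$.

Design the stage cost by
$$\ell_\epsilon(z)=\max\{h(|z|),e(z)\},\qquad h(s)=\begin{cases}4\delta(s-\delta),&s\le2\delta,\\ s^2,&s\ge2\delta.\end{cases}$$
The function $h$ is convex and strictly increasing, so $\ell_\epsilon$ is convex. Moreover,
$$\max\{0,|z|^2-\delta^2\}\le\ell_\epsilon(z)\le|z|^2,\qquad \ell_\epsilon(z)=|z|^2\ \text{ if }|z|\ge2\delta.\tag{7}$$

The proposed MPC solves
$$\min_{\mathbf z\in\mathcal F(x(k))}\ \sum_{i=0}^\infty\ell_\epsilon(z_i)\tag{8}$$
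and applies the first input. Its settling time from $x$ is denoted by $T_\epsilon(x)$.

The first lemma is the standard decrease estimate.

**Lemma 1.** Let nonnegative numbers satisfy $a_{j+1}\le a_j-\gamma^{-2}\min\{r^2,a_j\}$, and let $\eta>0$. Then $a_j\le\eta$ whenever
$$j\ge\gamma^2a_0/r^2+\gamma^2\ln_+(r^2/\eta)+2 .$$

***Proof:*** After $\lceil\gamma^2a_0/r^2\rceil$ steps, $a_j\le r^2$. From then on, $a_{j+1}\le\exp(-\gamma^{-2})a_j$. $\square$

By (2) and the principle of optimality, Lemma 1 applies to $\|\mathbf z^\circ\|_{\ge j}^2=V(x_j^\circ)$. It also applies to the tail costs of a plan of (3) from step $n$ on.

The next lemma shows that only a logarithmic amount of cost is left at the minimum time.

**Lemma 2.** Under Assumptions 1 and 2, the following hold for $x\in\mathcal C$.

1) Every $\mathbf z\in\mathcal F(x)$ satisfies $\sup_i|z_i|\le C(1+|x|)$.
2) If $\nu\in\{0,n\}$ and $\mathbf z$ minimizes $\|\cdot\|_{\ge\nu}$ on $\mathcal F(x)$, then
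$$\|\mathbf z\|_{\ge t}^2\le C\ln(2+t+|x|),\qquad t=\max\{T^*(x),\nu\}.$$

***Proof:*** 1) Let $\alpha=\min\{1,r/(\gamma|x|)\}$. Both $\alpha\mathbf z$ and $D(\alpha x)$ lie in $\mathcal F(\alpha x)$. Hence $\alpha|z_i|\le r+\rho$.

2) Take $\mathbf v\in\mathcal F(x)$ with $\tau(\mathbf v)\le t$. Assumption 2 gives $|z_i|\le\rho$ for $i\ge t$. Put
$$a=\frac r{\gamma\rho},\qquad \theta_0=\frac1{1+\|\mathbf v\|^2},\qquad \theta_{j+1}=\min\{1,(1+a)\theta_j\},\qquad t_j=t+jn .$$
Define $w_i=(1-\theta_0)z_i+\theta_0v_i$ for $i<t$. For $j\ge0$ and $0\le i<n$, define
$$w_{t_j+i}=(1-\theta_{j+1})z_{t_j+i}+(\theta_{j+1}-\theta_j)D_i(x_{t_j}).\tag{9}$$

The first $t$ steps are admissible by convexity, and they lead to the state $(1-\theta_0)x_t$. Block $j$ starts at $(1-\theta_j)x_{t_j}$ and leads to $(1-\theta_{j+1})x_{t_{j+1}}$. Thus $\mathbf w$ is a trajectory.

The last term in (9) has norm at most $a\theta_j\gamma\rho\le\theta_{j+1}r$. So (9) is a convex combination of $z_{t_j+i}$ and a point of norm at most $r$. It therefore lies in $\mathcal Z$ and has norm at most $\rho$.

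All blocks with $j\ge J:=\lceil\ln(1/\theta_0)/\ln(1+a)\rceil$ vanish. Hence $\mathbf w\in\mathcal F(x)$, and optimality and convexity give
$$\|\mathbf z\|_{\ge\nu}^2\le\|\mathbf w\|_{\ge\nu}^2\le\sum_{\nu\le i<t}|z_i|^2+\theta_0\|\mathbf v\|^2+nJ\rho^2 .$$
It follows that $\|\mathbf z\|_{\ge t}^2\le1+nJ\rho^2$. By 1), $\|\mathbf v\|^2\le Ct(1+|x|)^2$, so $J\le C\ln(2+t+|x|)$. $\square$

**Theorem 1.** Let Assumption 1 hold, choose $\epsilon$ as in (6), and let $x(0)=x\in\mathcal C$. Then:

1) problem (8) is recursively feasible and has a unique solution, the origin is Lyapunov stable, and $T_\epsilon(x)<\infty$;
2) the closed loop satisfies $\sum_{k\ge0}|z(k)|^2\le V(x)+\epsilon$;
3) $T_\epsilon(x)\le\tau(\mathbf w)+2L$ for every $\epsilon$-optimal $\mathbf w\in\mathcal F(x)$;
4) if Assumption 2 also holds, then
$$T_\epsilon(x)\le T^*(x)+C\ln\big(2+T^*(x)+|x|\big)+\gamma^2\ln_+(r^2/\epsilon).\tag{10}$$

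***Proof:*** 1) Since $A-BK$ is nilpotent, a bound on $\sum_ie(z_i)$ bounds $\|\mathbf z\|$ on $\mathcal F(x)$. A minimizing sequence therefore has a termwise convergent subsequence. By closedness of $\mathcal Z$ and Fatou's lemma, its limit is a minimizer.

Suppose that two minimizers first differ at step $i$, so that they share $x_i$. If $x_i\neq0$, both $h(|(x_i,u)|)$ and $e(x_i,u)$ are strictly convex in $u$. So is their maximum, and the midpoint of the two minimizers is strictly better. If $x_i=0$, both tails have zero cost, so they obey $u=-Kx$ and vanish. Either case is a contradiction.

Tails of minimizers are minimizers. Hence (8) is recursively feasible, and the closed loop equals the initial minimizer $\mathbf z$.

If $|x_i|\le\delta/\gamma$, then $D(x_i)$ is admissible and has zero cost. The closed loop then follows it and settles within $n$ further steps. This also proves stability.

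Let $s$ be the first index with $|z_s|<2\delta$. By (6), $2\delta\le r/\gamma$, so comparison with $D(x_s)$ gives
$$\sum_{i\ge s}e(z_i)\le\sum_{i\ge s}\ell_\epsilon(z_i)\le4\gamma^2\delta^2 .$$
Consider the $\lceil4\beta\gamma^4\rceil$ consecutive blocks of length $n$ starting at $s$. On one of them, the sum of $e(z_i)$ is at most $\delta^2/(\beta\gamma^2)$. By (5), the state after this block has norm at most $\delta/\gamma$. Consequently,
$$T_\epsilon(x)\le s+L.\tag{11}$$

2) By (7) and (11), $|z_i|^2$ and $\ell_\epsilon(z_i)$ differ at no more than $L$ indices, each time by at most $\delta^2$. Thus
$$\|\mathbf z\|^2\le\sum_i\ell_\epsilon(z_i)+L\delta^2\le\sum_i\ell_\epsilon(z_i^\circ)+\epsilon\le V(x)+\epsilon .$$

3) We first show that
$$\|\mathbf z^\circ\|_{\ge j}^2\le\epsilon\quad\Longrightarrow\quad T_\epsilon(x)\le j+2L.\tag{12}$$
By (1) and 2), the premise gives $\|\mathbf z\|_{\ge j}^2\le4\epsilon=4L\delta^2$. Each index in $[j,s)$ contributes at least $4\delta^2$, so $s\le j+L$. Now (11) gives (12).

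If $\mathbf w$ is $\epsilon$-optimal and $j=\tau(\mathbf w)<\infty$, then $\|\mathbf z^\circ\|_{\ge j}^2\le\|\mathbf w-\mathbf z^\circ\|^2\le\epsilon$ by (1). Hence (12) applies.

4) Lemma 2 with $\nu=0$ bounds $\|\mathbf z^\circ\|_{\ge T^*(x)}^2$ by $C\ln(2+T^*(x)+|x|)$. Apply Lemma 1 from step $T^*(x)$ with $\eta=\epsilon$, and then (12). $\square$

**Remark 2.** Finite settling with $\epsilon$-optimal cost could also be obtained by switching from the constrained LQR to a deadbeat gain, as in dual-mode control [13]. Penalizing the deviation from a fixed gain is likewise standard [14]. The geometric growth of the margin in (9) is the mechanism behind the exponential convergence of controllable sets [11], [12]. The new step is to create that margin by mixing in a small fraction of a time-optimal trajectory. This is what gives $T^*$ the coefficient one in (10).

### B. Implementation via finite-horizon MPC

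Let $0\in\mathcal X_f\subset\mathcal C$, and let $V(x)\le x^TPx$ on $\mathcal X_f$. These conditions hold for the terminal ingredients of [1], namely an admissible invariant set of a stabilizing gain and the corresponding Lyapunov matrix. Consider
$$\min\ \sum_{i=0}^{N-1}\ell_\epsilon(z_i)+x_N^TPx_N\tag{13}$$
subject to the dynamics, $x_0=x(k)$, $z_i\in\mathcal Z$ for $i<N$, and $x_N\in\mathcal X_f$.

**Theorem 2.** In the setting of Theorem 1, let $N\ge\max\{1,T_\epsilon(x(0))\}$. Then (13) and (8) generate the same closed loop. Under Assumption 2, any $N$ not smaller than the right-hand side of (10) suffices.

***Proof:*** Extend a feasible point of (13) by the constrained LQR trajectory from $x_N$. By (7), the cost of the extension in (8) is at most the cost of the original point in (13).

Conversely, the minimizer of (8) vanishes from step $N$ on. Its truncation is therefore feasible for (13) and has the same cost. By uniqueness in (8), this truncation is the only minimizer of (13). The argument repeats at each time, because $T_\epsilon(x(k))\le T_\epsilon(x(0))$. $\square$

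**Remark 3.** Since $h(s)=4\delta(s-\delta)+\max\{0,s-2\delta\}^2$, problem (13) is a second-order cone program when $P$ is positive definite, $\mathcal Z$ is a polyhedron, and $\mathcal X_f$ is a polyhedron or an ellipsoid.

### C. Extension to the delayed-cost MPC

This subsection concerns the unmodified controller (3).

**Assumption 3.** The plant is controllable with $m=1$, and $A$ has no eigenvalue on the unit circle. Moreover, $\mathcal Z=\mathbb R^n\times\mathcal U$, where $\mathcal U$ is a compact interval with $0$ in its interior.

Assumption 3 implies Assumptions 1 and 2, and it covers the single-input example in [1]. By Lemmas 1 and 2, the first plan approaches the origin in nearly minimum time. However, the plan is revised at every step, so it must be shown that the revisions cause little delay.

**Lemma 3.** Under Assumption 3, $T_{\rm d}(x)\le C(1+W(x))$ on $\mathcal C$.

***Proof:*** We quantify the argument of [1]. Let $\xi_k$ be the state at step $n$ of the plan at $x(k)$. Then $W(x(k))=V(\xi_k)\ge|\xi_k|^2$. Shifting the plan gives $W(x(k+1))\le W(x(k))-|\xi_k|^2$. By (2), Lemma 1 applies to $W(x(k))$.

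Ackermann's formula gives $K=[1,0,\dots,0]S^{-1}A^n$, and hence
$$u(k)+Kx(k)=[1,0,\dots,0]S^{-1}\xi_k .$$
Thus $e(z(k))\le CW(x(k))$, and (5) gives $|x(k+n)|^2\le CW(x(k))$.

By Lemma 1, $|x(k)|\le r/\gamma$ for some $k\le C(1+W(x))$. From then on $W=0$, so the closed loop settles within $n$ further steps. $\square$

In the coordinates of (4), put $g_j=A_u^{-1-j}B_u\in\mathbb R^{n_u}$ and
$$\mathcal N=\Big\{d\in\ell^2:\sum_{j\ge0}g_jd_j=0\Big\}.$$
Formula (4) defines a bounded operator $H:d\mapsto(\xi_i,d_i)_{i\ge0}$ on $\ell^2$. It is a convolution whose kernel decays exponentially in both directions. The square-summable trajectories of the unconstrained plant from the zero state are exactly the sequences $Hd$ with $d\in\mathcal N$.

Write $d'\sqsubseteq d$ if each $d'_j$ lies between $0$ and $d_j$. The next lemma adapts Rockafellar's conformal decomposition [15]. In it, $|\cdot|$ is the Euclidean norm.

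**Lemma 4.** For every integer $l\ge1$ and every $\eta>0$, there is $M>l$ with the following property. Each $d\in\mathcal N$ admits $d'\in\mathcal N$ such that
$$d'\sqsubseteq d,\qquad d'_j=d_j\ \text{ for } j\ge M,\qquad \sum_{j<l}|d'_j|\le\eta\sup_j|d_j| .$$

***Proof:*** For each $i$, choose $c(i)$ such that
$$\sum_{j\in I}|f_j|\le c(i)\Big|\sum_{j\in I}g_jf_j\Big|$$
for all real $f_j$ and all $I\subset[0,i)$ for which $(g_j)_{j\in I}$ is linearly independent. Then choose $l=l_0<\dots<l_{n_u+1}=M$ with
$$c(l_a)\sum_{j\ge l_{a+1}}|g_j|\le\frac\eta{n_u+1},\qquad a=0,\dots,n_u .$$

The sequences $d'\in\mathcal N$ with the first two required properties form a nonempty compact set. Take one that minimizes $\sum_{j<M}|d'_j|$.

Let $\mathcal P$ be the finite-dimensional polyhedron of all $f\in\mathcal N$ such that $f_j=d_j$ for $j\ge M$ and $f_j$ is a nonnegative multiple of $d'_j$ for $j<M$. It is bounded, since subtracting a small nonzero recession direction from $d'$ would contradict minimality. Hence $d'$ is a convex combination of vertices of $\mathcal P$.

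At a vertex $f$, the vectors $g_j$ with $j<M$ and $f_j\ne0$ are linearly independent. There are at most $n_u$ of them, so $f$ vanishes on one of the intervals $[l_a,l_{a+1})$. Since $f\in\mathcal N$, it follows that
$$\sum_{j<l}|f_j|\le\sum_{a=0}^{n_u}c(l_a)\sum_{j\ge l_{a+1}}|g_j||f_j| .$$
Both sides are affine on $\mathcal P$, so the inequality also holds for $d'$. Now use $|d'_j|\le|d_j|$. $\square$

**Lemma 5.** Under Assumption 3, for all $\varrho,\sigma>0$ there is $M$ with the following property. Let $\mathbf z$ be the plan at $x\in\mathcal C$, where $|x|\le\varrho$. Let $\mathbf z^+$ consist of $z_0$ followed by the plan at $x_1$. Then $\|\mathbf z^+-\mathbf z\|_{\ge M}\le\sigma$.

***Proof:*** Constants in this proof may depend on $\varrho$. On the convex set $\mathcal G=\{\mathbf w\in\mathcal F(x):w_0=z_0\}$, the trajectories $\mathbf z$ and $\mathbf z^+$ minimize $\|\cdot\|_{\ge n}$ and $\|\cdot\|_{\ge n+1}$, respectively. Write $\mathbf z^+-\mathbf z=Hd$ with $d\in\mathcal N$ and $d_0=0$.

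Let $d'\in\mathcal N$ with $d'\sqsubseteq d$. Only the input is constrained, so $\mathbf z+Hd'$ and $\mathbf z^+-Hd'$ belong to $\mathcal G$. The first-order optimality conditions give
$$\sum_{i\ge n}\langle z_i,(Hd')_i\rangle\ge0\ge\sum_{i>n}\langle z_i^+,(Hd')_i\rangle .$$
Subtracting, and using Lemma 2.1 for the terms with $i\le n$, yields
$$\langle Hd,Hd'\rangle\le C\max_{i\le n}|(Hd')_i|.\tag{14}$$
Taking $d'=d$ shows that $\|d\|_{\ell^2}\le C$.

Fix $\eta\in(0,1)$. Put $M_0=1$, and choose $M_{a+1}\ge M_a+1/\eta$ so large that Lemma 4 holds with $l=M_a$ and $M=M_{a+1}$. Among the first $\lceil\eta^{-2}\rceil$ intervals $[M_a,M_{a+1})$, there is one, say $[l,l')$, on which $d$ has $\ell^2$ norm at most $C\eta$.

Let $d^{\rm near}$ and $d^{\rm far}$ be the restrictions of $d$ to $[0,l)$ and $[l',\infty)$, extended by zero. Take $d'$ from Lemma 4. Then
$$\|d-d^{\rm near}-d^{\rm far}\|_{\ell^2}\le C\eta,\qquad \|d'-d^{\rm far}\|_{\ell^2}\le C\eta .$$
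Since $l'-l\ge1/\eta$ and the kernel of $H$ decays exponentially,
$$|\langle Hd^{\rm near},Hd^{\rm far}\rangle|+\max_{i\le n}|(Hd^{\rm far})_i|+\|Hd^{\rm near}\|_{\ge l'}\le C\eta .$$
Substitution into (14) gives $\|Hd^{\rm far}\|^2\le C\eta$. Hence $\|Hd\|_{\ge l'}\le C\sqrt\eta$, where $C$ does not depend on $\eta$. Choose $\eta$ small and $M=M_{\lceil\eta^{-2}\rceil}$. $\square$

**Theorem 3.** Under Assumption 3, for every $\sigma>0$ there is $C_\sigma$ such that
$$T_{\rm d}(x)\le(1+\sigma)T^*(x)+C_\sigma\ln^2(2+|x|),\qquad x\in\mathcal C .$$
In particular, $T_{\rm d}(x)/T^*(x)\to1$ as $T^*(x)\to\infty$ with $x$ bounded.

***Proof:*** *Bounded initial states.* Let $|x|\le\varrho$, and allow constants to depend on $\varrho$. Let $\mathbf z^k\in\mathcal F(x)$ consist of the first $k$ closed-loop steps followed by the plan at $x(k)$. By Lemma 2.1, all these trajectories are uniformly bounded.

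By Lemma 1, there is a constant integer $c$ such that
$$j\ge k+n,\quad\|\mathbf z^k\|_{\ge j}\le2\quad\Longrightarrow\quad\|\mathbf z^k\|_{\ge j+c}\le1.\tag{15}$$
By Lemmas 1 and 2, $\|\mathbf z^0\|_{\ge j_0}\le1$ for some $j_0\le T^*(x)+C\ln(2+T^*(x))$.

Fix an integer $q>c$. Lemma 5 provides $M\ge n$ with $\|\mathbf z^{k+1}-\mathbf z^k\|_{\ge k+M}\le1/q$ for all $k$. Adding $q$ consecutive revisions and applying (15) gives
$$j\ge k+q+M,\quad\|\mathbf z^k\|_{\ge j}\le1\quad\Longrightarrow\quad\|\mathbf z^{k+q}\|_{\ge j+c}\le1 .$$

Let $a\ge0$ be the least integer with $j_0+ac<aq+q+M$. Then $a\le j_0/(q-c)$, and induction gives $\|\mathbf z^{aq}\|_{\ge j_0+ac}\le1$. Hence $W(x(aq))\le1+C(q+M)$. By Lemma 3,
$$T_{\rm d}(x)\le\frac q{q-c}\,j_0+C(q+M).$$
For large $q$, this yields
$$T_{\rm d}(x)\le(1+\sigma)T^*(x)+C_{\sigma,\varrho}.\tag{16}$$

*General initial states.* Put $\Lambda=\ln(2+|x|)$. The unstable component of a state in $\mathcal C$ has the form $-\sum_jg_ju_j$, so it is uniformly bounded. The stable component is driven by a bounded input. Hence $|x(k_0)|\le\varrho$ for some $k_0\le C\Lambda$, with $\varrho$ independent of $x$.

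Let $t_k=T^*(x(k))$. The plan at $x(k)$ passes through $x(k+1)$. By Lemmas 1 and 2, it later visits the ball of radius $r/\gamma$, at a step not exceeding $t_k+C\ln(2+t_k+|x|)$. Therefore
$$t_{k+1}\le t_k+C(\Lambda+\sqrt{t_k}).$$
For $\bar t=\max_{k\le k_0}t_k$ and $\sigma<1$, it follows that
$$\bar t\le t_0+C\Lambda(\Lambda+\sqrt{\bar t}\,)\le t_0+\sigma\bar t+C_\sigma\Lambda^2 .$$
Apply (16) at $x(k_0)$ and rename $\sigma$. $\square$

## IV. Examples

The examples are analyzed exactly. Two of them use the controllable single-input shift register
$$x(i)=(y_i,\dots,y_{i+n-1}),\qquad u(i)=y_{i+n},$$
with $\mathcal Z=\mathcal X\times\mathcal U$.

### A. The logarithm of the minimum time is necessary

Let $n=3$ and $\mathcal U=[-1,3]$. Let $\mathcal X$ consist of all $(s_0,s_1,s_2)\in[-1,3]^3$ with
$$3-s_2\le4(3-s_0),\qquad 1+s_2\le2(1+s_0),\qquad s_2\le s_0+3-s_1 .$$
Take $|z_i|^2=(y_i+y_{i+1})^2+y_i^2+y_{i+2}^2+y_{i+3}^2$. Assumptions 1 and 2 hold.

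For an integer $t\ge3$, put $\bar p_j=3\cdot4^{\min\{j-t,0\}}$ and $x^t=(3-\bar p_0,\,0,\,3-\bar p_1)$.

**Proposition 1.** One has $T^*(x^t)=2t-1$ and $V(x^t)\le38t+C\ln t$. If $\mathbf z\in\mathcal F(x^t)$ and $\tau(\mathbf z)\le T^*(x^t)+2s$ for an integer $0\le s\le t-3$, then
$$\|\mathbf z\|^2-V(x^t)\ge\tfrac18(t-s-2)4^{-s}-C\ln t.\tag{17}$$

***Proof:*** Put $p_j=3-y_{2j}\ge0$ and $q_j=1+y_{2j+1}\ge0$. The constraints imply
$$p_{j+1}\le4p_j,\qquad q_{j+1}\le2q_j,\qquad q_{j+1}\le q_j+p_{j+1}.\tag{18}$$
Conversely, (18) implies all the constraints if $p_j\in[0,3]$ is nondecreasing and $q_j\in[0,1]$.

Every admissible trajectory has $p_j\le\bar p_j$ for $j\le t$, so $y_{2t-2}>0$. The choice $p=\bar p$, $q\equiv1$ settles at time $2t-1$. This determines $T^*(x^t)$.

Since $\sum_{j\le t}p_j\le4$, all admissible trajectories satisfy, uniformly,
$$\sum_{i<2t}|z_i|^2=\sum_{i<2t}(5y_i^2+2y_iy_{i+1})+O(1)=38t+\sum_{j<t}(5q_j^2+2q_j)+O(1).\tag{19}$$
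Choose $p=\bar p$, $q_j=1/t$ for $1\le j\le t$, and $q_{j+1}=\min\{1,2q_j\}$ afterwards. This gives the bound on $V(x^t)$.

If $\tau(\mathbf z)\le2t+2s-1$, then $q_{t+s}=1$. For $l=t-s-3$, the second inequality in (18) gives $q_l\ge4^{-s}/8$. Also $\sum_{j\le l}p_j\le4^{-s}/16$. The third inequality then gives $q_j\ge4^{-s}/16$ for all $j\le l$. Inserting this into (19) proves (17). $\square$

For $s=\lfloor\frac12\log_2t-\log_2\ln t\rfloor$, the right-hand side of (17) tends to infinity. Thus, for fixed $\epsilon$, every $\epsilon$-optimal controller needs at least
$$T^*+(1-o(1))\log_2T^*$$
steps from $x^t$. Taking $s$ fixed shows the other side of the trade-off. Any controller that settles within a constant of $T^*$ exceeds the optimal cost by a fixed fraction for large $t$.

### B. The other two logarithms are necessary

Consider
$$x_1^+=2x_1+u,\qquad x_2^+=x_3+u,\qquad x_3^+=u,\qquad |u|\le1,$$
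with $Q=I$, $R=1$ and $x(0)=(0,0,X)$, where $X\ge2$. Assumption 3 holds and $T^*=2$.

With $\mu=1+u(0)$, every trajectory costs at least $X^2+(X-1+\mu)^2$. Taking $\mu=1/X$, and $u=\min\{1,-2x_1\}$ afterwards, gives $V\le X^2+(X-1)^2+C\ln X$. For fixed $\epsilon$, an $\epsilon$-optimal trajectory therefore has $\mu=O(X^{-1}\ln X)$.

The quantity $1+x_1$ equals $\mu$ at time $1$ and at most doubles in each step. Settling thus takes at least $(1-o(1))\log_2X$ steps.

Next consider $x^+=x+u$ with $|x|,|u|\le1$, $Q=R=1$ and $x(0)=1$. The optimal state is $x_j^\circ=\alpha^j$ with $\alpha=(3-\sqrt5)/2$. By (1), an $\epsilon$-optimal trajectory with settling time $\tau$ satisfies $\alpha^{2\tau}\le\epsilon$. Hence $\tau\ge\ln(1/\epsilon)/(2\ln(1/\alpha))$.

### C. The delayed-cost MPC can lose a constant factor

Let $n=5$, $\mathcal U=[-1,1]$, $0<\kappa\le1/100$ and $\lambda=100(1+\kappa)$. Let $\mathcal X$ consist of all $(s_0,\dots,s_4)\in[-1,1]^5$ with
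$$1-s_3\le\lambda(1-s_0)-\frac{100\kappa s_1^2}{2+s_2},\qquad \max\{|s_4-10s_1|,\,s_2\}\le1000(1-s_0).\tag{20}$$
This set is compact and convex. Both inequalities hold throughout the part of the cube where $s_0\le1/2$. Hence Assumptions 1 and 2 hold. Take
$$|z_i|^2=(y_i+y_{i+1})^2+(y_i-y_{i+2})^2+\sum_{j=0}^5y_{i+j}^2 .$$

The idea is that every plan postpones its fast motion, so the closed loop keeps postponing it. This is time inconsistency in the sense of Strotz [16].

**Proposition 2.** For sufficiently small $\kappa$, there are states $x^t\in\mathcal C$ with $T^*(x^t)\to\infty$ such that, for each fixed $\epsilon$ in (6),
$$\liminf_{t\to\infty}\frac{T_{\rm d}(x^t)}{T^*(x^t)}\ge\frac{\ln\lambda}{\ln100}>1,\qquad \lim_{t\to\infty}\frac{T_\epsilon(x^t)}{T^*(x^t)}=1 .$$

***Proof:*** Implied constants are independent of $\kappa$ and $t$. Call $(p_j,q_j,w_j)=(1-y_{3j},\,y_{3j+1},\,y_{3j+2})$ period $j$. At time $3j$, (20) reads
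$$p_{j+1}\le\lambda p_j-\frac{100\kappa q_j^2}{2+w_j},\qquad \max\{|q_{j+1}-10q_j|,\,w_j\}\le1000p_j.\tag{21}$$
At other times, (20) holds automatically if the leading entry, $q_j$ or $w_j$, is at most $1/2$.

*Step 1: a lower bound on the cost.* Up to bounded end terms, the sum of $|z_i|^2$ over an interval equals the sum of $10y_i^2+2y_iy_{i+1}-2y_iy_{i+2}$. Period $j$ contributes
$$10+O(p_j+p_{j+1})+\big[10q_j^2+10w_j^2+2w_j(q_j-q_{j+1})\big].\tag{22}$$
The sum of the brackets over consecutive periods is at least $-1$. Also $p_{j+i}\le\lambda^ip_j$. Summing over $\lfloor\log_\lambda(1/p_j)\rfloor$ periods shows that, for $0<p_j\le1$, every admissible continuation from period $j$ costs at least
$$10\log_\lambda(1/p_j)-O(1).\tag{23}$$

*Step 2: a fast continuation.* Suppose that $q_j\ge0$, $p_j<10^{-3}$ and $\pi_j:=p_j-q_j^2/2>0$. Set $w_l=0$ for $l\ge j$. While $p_l<10^{-3}$, set
$$q_{l+1}=10q_l,\qquad p_{l+1}=\lambda p_l-50\kappa q_l^2 .$$
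Then $\pi_{l+1}=\lambda\pi_l$, $p_{l+1}\ge100p_l$ and $q_{l+1}<1/2$.

At the first $l$ with $p_l\ge10^{-3}$, set $p_{l+1}=0.1$ and let all later entries $y_i$ vanish. This satisfies (21), because $q_l^2\le2p_l$.

The continuation lasts at most $\log_\lambda(1/\pi_j)+O(1)$ periods. By (22), it costs at most $10\log_\lambda(1/\pi_j)+O(1)$.

Let $x^t$ consist of the first five entries of this continuation for $q_0=10^{-t}$ and $p_0=0.53q_0^2$, with $t$ large. Then
$$T^*(x^t)\le3t\,\frac{\ln100}{\ln\lambda}+O(1).\tag{24}$$
Moreover, $T^*(x^t)\to\infty$, since $p_j\le\lambda^jp_0$. The claim about $T_\epsilon$ now follows from (10).

*Step 3: the delayed-cost closed loop.* Along this closed loop, put $\phi_j=p_j/q_j^2$. Suppose that $0<q_i\le\kappa^2$ and $\phi_i\le0.55$ for all $i\le j$. Then (21) gives
$$|q_{j+1}-10q_j|\le550q_j^2,\qquad \phi_{j+1}\le\phi_j+\kappa\Big(\phi_j-\frac1{2+w_j}\Big)+O(\kappa^2).\tag{25}$$
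We claim that $\phi_{j+1}\le0.55$ for small $\kappa$. This is immediate if $\phi_j\le0.54$. Otherwise $j\ge1$, and it suffices to prove $w_j\le-1/4$, because $4/7>0.55$.

The entry $w_j$ is the input at time $3j-3$. The cost (3) at that time starts at index $3j+2$. It depends on the first input $w$ only through
$$3w^2+2w(1-p_{j+1}-q_{j+1})=3(w+\tfrac13)^2-\tfrac13+O(\kappa^2),\tag{26}$$
where the estimate holds for every admissible prediction.

Suppose that the plan has $w>-1/4$. Form a second prediction with $w_j=0$, $q_{j+1}=10q_j$ and $p_{j+1}=52q_j^2$, followed by the fast continuation. It is admissible, since $q_{j-1}$, $q_j$ and $w_{j-1}\le1000p_{j-1}$ are all below $1/2$. It has slack at least $2q_j^2$ in the first inequality of (21) at period $j$. Since $\pi_{j+1}=2q_j^2>p_j$, Step 2 and (23) show that its cost exceeds that of the plan by at most $O(1)$.

Mix the two predictions, with weight $50\kappa$ on the second. By convexity, the cost rises by at most $O(\kappa)$ and the slack is at least $100\kappa q_j^2$. The first input still exceeds $-1/4$.

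This slack allows the first input to be replaced by $-1/3$ without violating any constraint. By (26), the replacement lowers the cost by at least $1/48-O(\kappa^2)$. For small $\kappa$ this contradicts optimality, which proves the claim.

By induction, (25) holds until $q_j$ first exceeds $\kappa^2$. Until then, $9q_j\le q_{j+1}\le10q_j(1+55q_j)$, and the product of the factors $1+55q_j$ is at most $2$. At that first index, therefore, $\kappa^2<q_j\le2\cdot10^{j-t}$. It follows that
$$T_{\rm d}(x^t)\ge3j\ge3t-3\log_{10}(2/\kappa^2).$$
Comparison with (24) completes the proof. $\square$

## V. Conclusion

For null-controllable linear plants with closed convex constraints around the origin, one convex MPC gives finite-time stability and $\epsilon$-optimal quadratic cost on the whole feasible region. Under Assumption 2, its settling time exceeds the minimum time only by logarithmic terms, and each of these is necessary. The delayed-cost MPC of [1] is asymptotically time-optimal on bounded sets under Assumption 3, but not under general compact convex constraints.

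It remains open whether the delayed-cost MPC is asymptotically time-optimal under polytopic state constraints. The proofs rely on convexity of the set of trajectories, so they do not cover the nonlinear extension in [1].
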